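\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\tz}{\tilde z}
\newcommand{\ty}{\tilde y}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf A Convergence-Time Dichotomy for Boolean Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Boolean gossip network, a random edge of a connected graph is selected and its two endpoints independently apply a random Boolean function to their values. We determine, for every fixed probability distribution on the sixteen functions, whether the worst-case convergence time is polynomial or exponential in the number $n$ of nodes. Interactions occur at the rings of a Poisson clock. For $65020$ of the $65535$ sets of functions, with any positive probabilities, the network reaches a unique stationary law in time $O(n/q_*)$ on every graph, where $q_*$ is the smallest rate at which a node is selected. This covers every rule with noise of any fixed positive strength, and needs neither monotonicity nor reversibility. Among all rules, under uniform edge selection, convergence is polynomial on all connected graphs unless exactly one consensus state is absorbing and disagreeing neighbours drift away from it. In that case it is exponential on complete graphs. The main new tool is a contracting tensor norm built from three functions of a single bit.
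\end{abstract}

\section{Introduction}

\subsection{Background}

A probabilistic Boolean network on $n$ nodes is a Markov chain on $2^n$ states. Its limiting law is usually accessible only by simulation, and it describes what one observes only if the chain converges in a reasonable time. Li, Wu, Qi, Proutiere and Shi \cite{LWQPS} introduced Boolean gossip as a setting in which the dynamics can be related to the interaction graph. They studied which sets of Boolean functions give an absorbing chain, and found that the graph rarely matters for this property. For the functions AND and OR they also gave a mean-field description of the evolution on dense graphs.

Whether the graph matters for the \emph{time} to converge is a different question. Most rule sets have no absorbing state, and their chains are in general neither monotone nor reversible. Slightly richer dynamics, with a third state or with three-way majority votes, remember their initial majority for a long time in spite of noise \cite{DCN,DZ}. For noisy Boolean gossip the mean-field equation has a single equilibrium in $[0,1]$. However, that equation ignores the correlations present on sparse or irregular graphs, so a well-designed graph might still store information for a superpolynomial time. We show that no graph can.

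\subsection{The Model}

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected graph with $n\ge2$ nodes, each holding a value $x_i\in\{0,1\}$. As in \cite{LWQPS}, the binary Boolean functions are $\odot_0,\dots,\odot_F$, where the four binary digits of the index are $0\odot0$, $0\odot1$, $1\odot0$, $1\odot1$. A \emph{rule} is a nonempty set $\mathsf C$ of these functions, with a positive probability for each member.

In one interaction an edge $e=\{i,j\}$ is selected with probability $q_e>0$. Two functions $\odot,\odot'$ are drawn independently from the rule, and $(x_i,x_j)$ is replaced by $(x_i\odot x_j,\ x_j\odot' x_i)$. Interactions occur at the rings of a rate-one Poisson clock, as in asynchronous gossip \cite{BGPS}. Thus time equals the expected number of interactions, and periodicity plays no role. We write
\[
q_*=\min_{i\in\mathrm V}\sum_{e\ni i}q_e,\qquad q_{\min}=\min_{e\in \mathrm E}q_e .
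\]
Under uniform edge selection, $q_*\ge q_{\min}\ge n^{-2}$.

\subsection{Induced Markov Chain}

The process $X_t$ depends on the rule only through the flip probabilities
\[
a=\mathbb P(0\odot0=1),\quad b_0=\mathbb P(0\odot1=1),\quad c_0=\mathbb P(1\odot0=0),\quad d=\mathbb P(1\odot1=0).
\]
Put
\[
\alpha=a(1-a),\quad \delta=d(1-d),\quad b=b_0(1-c_0),\quad c=c_0(1-b_0),\quad w=b+c .
\]
Let $L$ be the generator on $\{0,1\}^2$ that is symmetric in the two nodes and has the rates
\[
00\xrightarrow{\alpha}01,\quad 00\xrightarrow{a^2}11,\quad 01\xrightarrow{b}11,\quad 01\xrightarrow{c}00,\quad 11\xrightarrow{\delta}01,\quad 11\xrightarrow{d^2}00 .
\]
The remaining transition, $01\to10$, has probability $b_0c_0$. If $\Pi$ exchanges the two values, the generator of $X_t$ is therefore
\[
\mathcal L=\sum_{e\in\mathrm E}q_e\mathcal L_e,\qquad \mathcal L_e=L+b_0c_0(\Pi-I)\ \text{ acting on the endpoints of }e .
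\]
Let $P_t=e^{t\mathcal L}$ and $P_\infty=\lim_{t\to\infty}P_t$. The \emph{convergence time} is
\[
T=\inf\big\{t:\ \max_x\|P_t(x,\cdot)-P_\infty(x,\cdot)\|_{\rm TV}\le 1/4\big\}.
\]

\subsection{Related Work}

\noindent{\em Duality and Similarity}. Signed dual processes are a classical route to ergodicity \cite{HS}. Dualities for two-site interactions were developed by Sudbury and Lloyd \cite{SL95,SL97}; see also \cite{Swart}. The related local similarity transformations appear in \cite{HOS}. We use both ideas, together with path coupling \cite{BD}. One of the two transformations in Appendix A.3 is the known correspondence between the biased annihilating branching process and the double flip process \cite{SL97,MST}.

\medskip
\noindent{\em Non-monotone Systems}. The closest work we know is by G\l uchowski and Menz \cite{GM}. They study spin systems satisfying a sign condition on graphs of polynomial growth, and prove ergodicity under a further restriction on the density or the orientation. Their systems flip one site at a time, whereas the hardest case here is caused by simultaneous flips. Their results apply to infinite graphs, and ours do not.

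\medskip
\noindent{\em Arbitrary Graphs}. Schulman and Sinclair \cite{SS} bound the mixing time of the non-reversible exclusion process with reservoirs on any graph. In that process a disagreement between two coupled copies never multiplies. In Boolean gossip it can multiply much faster than noise removes it.

\subsection{Contributions and Paper Organization}

Section \ref{sec:fast} treats all rules with $a,d,w>0$. It proves that the spectral gap is at least $\gamma q_*$, with $\gamma>0$ independent of the graph, and that $T=O(n/q_*)$. Section \ref{sec:general} treats the remaining rules and obtains the dichotomy. Section \ref{sec:concl} concludes, and the Appendix contains the longer cases of the first proof.

The new ingredient is a dual description in which each node carries one of \emph{three} functions of its bit. These functions are linearly dependent, and the dependence captures cancellations that a product basis misses. The sign of one cubic at the mean-field equilibrium decides whether a dual description or a similarity transformation is used. We show that together they leave out no rule with $a,d,w>0$.

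\section{Boolean Gossiping without Absorbing States}\label{sec:fast}

\subsection{State Convergence}

\begin{theorem}\label{thm:fast}
Suppose $a,d,w>0$. There are constants $K,\gamma>0$, depending only on the rule, such that for every graph, all selection probabilities, all states $x,x'$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\|P_t(x,\cdot)-P_t(x',\cdot)\|_{\rm TV}\le K^n e^{-\gamma q_*t}.
\end{equation}
Consequently the stationary law is unique, every nonzero eigenvalue of $\mathcal L$ has real part at most $-\gamma q_*$, and $T=O(n/q_*)$.
\end{theorem}

The hypothesis depends only on $\mathsf C$. The conditions $a,d>0$ say that neither consensus state is absorbing, and they hold for $2^{16}-2\cdot2^8+2^4=65040$ sets. The condition $w>0$ excludes the subsets of $\{\odot_2,\odot_3,\odot_A,\odot_B\}$ and of $\{\odot_4,\odot_5,\odot_C,\odot_D\}$. Each of these two families contains ten of the $65040$ sets, so $65020$ remain.

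A node keeps its value until it is selected, so $T\ge \ln(4/3)/q_*$ for these rules. The bound on $T$ is thus within a factor $O(n)$ of the truth on every graph. It also shows that direct simulation samples the stationary law, to error $\epsilon$, in expected $O((n+\log(1/\epsilon))/q_*)$ interactions.

\medskip
\noindent{\em Example 1.} Take any rule, and let each updating node reverse its result with probability $\epsilon\in(0,1)$. Then $a,b_0,c_0,d\in(0,1)$, so Theorem \ref{thm:fast} applies however small $\epsilon$ is.

\subsection{Key Lemmas}

Fix a nonconstant function $z$ on $\{0,1\}$. Every function of the network state is a polynomial in $z(x_1),\dots,z(x_n)$ that is affine in each variable. On an edge, $f$ denotes a function of the first node and $\tilde f$ the same function of the second.

Given distinct reals $v_0,v_1$, we may record such a polynomial by its values on $\{v_0,v_1\}^2$. This turns $L$ into a similar $4\times4$ matrix with zero row sums. We call its off-diagonal entries, such as $r_{00,01}$, the \emph{rates of $L$ at $(v_0,v_1)$}.

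\begin{lemma}\label{lem:couple}
Suppose that the rates of $L$ at some $(v_0,v_1)$ are nonnegative, that $r_{01,11}+r_{01,00}>0$, and that
\begin{equation}\label{eq:curv}
-2(r_{11,01}+r_{11,00})<r_{01,11}-r_{01,00}<2(r_{00,01}+r_{00,11}).
\end{equation}
Then \eqref{eq:main} holds.
\end{lemma}

\pf The operator $\Pi$ has the same matrix at every $(v_0,v_1)$. So $\mathcal L_e$ becomes a Markov generator on $\{v_0,v_1\}^n$, with some exchange rate $r'\ge0$. Let $\eta>0$ be small, and let $F$ be $1$-Lipschitz for the Hamming distance. We compare $(I+\eta\mathcal L_e)F$ at two states that differ only at node $i$.

If $i\notin e$, the difference is at most $1$. Now let $i\in e$, and suppose that the two states on $e$ are $10$ and $00$. The difference is linear in the four values of $F$ on $e$. Normalize $F(00)=0$. At an extreme point of the $1$-Lipschitz functions on a square, all four increments are $\pm1$. For small $\eta$ the maximum is therefore attained when $(F(10),F(01),F(11))$ is $(1,1,2)$, $(1,1,0)$ or $(1,-1,0)$. The difference is then $1$ plus $\eta$ times, respectively,
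\[
r_{01,11}-r_{01,00}-2r_{00,01}-2r_{00,11},\qquad -r_{01,11}-r_{01,00}-2r_{00,01},\qquad -r_{01,11}-r_{01,00}-2r'.
\]
All three numbers are negative. The pair $01,11$ is symmetric.

Hence, for some $\gamma>0$, the operator $I+\eta\mathcal L=\sum_eq_e(I+\eta\mathcal L_e)$ multiplies Lipschitz constants by at most $1-\eta\gamma q_*$. So $P_t=e^{-t/\eta}e^{(t/\eta)(I+\eta\mathcal L)}$ multiplies them by at most $e^{-\gamma q_*t}$. The supremum norms of a polynomial on $\{v_0,v_1\}^n$ and on $\{z(0),z(1)\}^n$ agree up to a constant factor per variable. Applying this to the indicator of a set of states, and to its image under $P_t$ minus a constant, gives \eqref{eq:main}. \eop

\begin{definition}
A \emph{frame} is a finite set of functions on $\{0,1\}$, consisting of the constant $1$ and at least one nonconstant function. A \emph{test form} is a linear functional $m$ on functions of two bits with $|m(f\tilde g)|\le1$ for all $f,g$ in the frame. The pair $(f,g)$ is \emph{dissipative} if $m(L(f\tilde g))\le0$ for every test form with $m(f\tilde g)=1$. It is \emph{strictly dissipative} if this inequality is always strict.
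\end{definition}

By symmetry, the order of $f$ and $g$ does not matter.

\begin{lemma}\label{lem:frame}
If every pair other than $(1,1)$ in some frame is strictly dissipative, then \eqref{eq:main} holds.
\end{lemma}

\pf Call a product $\prod_if_i(x_i)$ of frame functions a \emph{word}. Let $\|F\|$ be the least sum of absolute values of coefficients in an expansion of $F$ into words. On two nodes, $\|F\|=\max_m m(F)$, where $m$ runs over the finitely many vertices of the polytope of test forms. If $m(f\tilde g)=1$, then $m((\Pi-I)f\tilde g)\le0$. So there are $\eta,\gamma>0$ with
\[
\|(I+\eta\mathcal L_e)f\tilde g\|\le1-\eta\gamma\qquad\text{for all }(f,g)\ne(1,1).
\]
Also $\mathcal L_e1=0$. A nonconstant word has a nonconstant factor at some node, so its image under $I+\eta\mathcal L$ has norm at most $1-\eta\gamma q_*$. As before, $P_t$ then contracts the seminorm $\min_{r\in\mathbb R}\|F-r\|$ by $e^{-\gamma q_*t}$. Finally, $\|\cdot\|$ and the supremum norm agree up to a factor $K_1^n$, with $K_1$ depending only on the frame. \eop

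\subsection{A Normal Form}

Let $a,d,w>0$. If $-2d<b-c<2a$, then Lemma \ref{lem:couple} applies to the original rates. Exchanging the values $0$ and $1$ exchanges $a$ with $d$ and $b$ with $c$. So for the rest of the proof we may assume
\begin{equation}\label{eq:hard}
b-c\ge2a .
\end{equation}
In particular $a\le1/2$ and $a\le 2\alpha$.

Let $z$ take the value $z_0=b-a$ at $0$ and $z_1=c-d$ at $1$. Put $\kappa=z_0-z_1>0$ and $\Delta=ad-bc$. Checking the four states gives
\begin{align}
Lz&=z\tz-wz-\Delta,\label{eq:Lz}\\
L(z\tz)&=Q(z,\tz):=dz_0^2+az_1^2-(a+d)z\tz-\delta(z-z_0)(\tz-z_0)-\alpha(z-z_1)(\tz-z_1).\label{eq:Q}
\end{align}
The mean-field drift is $\varphi(z)=z^2-wz-\Delta$. Its roots are $-\rho<w+\rho$, where $\rho$ is the larger solution of $(\rho+b)(\rho+c)=ad$. Thus $\Delta=\rho(\rho+w)$, and $\rho$ has the sign of $\Delta$. Set
\[
\lambda=\frac{\rho+b}{d}=\frac{a}{\rho+c}>0 .
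\]
Then $z_0+\rho=\lambda(-\rho-z_1)$. So $z_1<-\rho<z_0$, and $-\rho$ is the mean of $z$ when a node holds $1$ with probability $\lambda/(1+\lambda)$.

We have $dz_0^2+az_1^2-(a+d)\Delta=w(bd+ac-2ad)$ and $(w+\rho)^2=\Delta+w(w+\rho)$. Hence
\begin{equation}\label{eq:key}
dz_0^2+az_1^2-(a+d)(w+\rho)^2=-w\big[2ad+a(\rho+b)+d(\rho+c)\big]=-wad\,\frac{(1+\lambda)^2}{\lambda}.
\end{equation}
Finally, define $F_s(z)=Q(z,z)+2s\varphi(z)$ and the cubic
\begin{equation}\label{eq:psi}
\psi(z)=Q(z,z)-2z\varphi(z)=2z(z_0-z)(z-z_1)+d^2(z-z_0)^2+a^2(z-z_1)^2 .
\end{equation}

\begin{lemma}\label{lem:square}
Let $U=z+s$ and $r>0$. If $\psi(-s)\ge0$ and $F_s(-s\pm r)<0$, then $(U/r,U/r)$ is strictly dissipative in any frame containing $U/r$.
\end{lemma}

\pf Write $L(U\tU)=C_0+C_1(U+\tU)+C_2U\tU$. On the diagonal $z=\tz$ this polynomial is $F_s(z)$, so $C_0=\psi(-s)\ge0$. A test form with $m(U\tU)=r^2$ gives it a value at most $C_0+2|C_1|r+C_2r^2$. This is the larger of the two numbers $F_s(-s\pm r)$. \eop

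The next lemma introduces the frame with three functions.

\begin{lemma}\label{lem:three}
Let $0<s<h$ satisfy $s(h+w)=\Delta$ and $\rho<w+s$. Put
\[
U=z+s,\qquad V=z+h,\qquad S=h+w,\qquad N=\frac{wS}{w+s}.
\]
If the three pairs of nonconstant functions in the frame $\{1,U/w,V/N\}$ are strictly dissipative, then \eqref{eq:main} holds.
\end{lemma}

\pf Equation \eqref{eq:Lz} can be written in two ways:
\begin{equation}\label{eq:two}
Lz=U\tV-SU-s\tV=U\tU-s\tU+w(h-s)-(w+s)V .
\end{equation}
If $m(U)=w$, the first gives $m(Lz)\le wN-Sw+sN=0$. If $m(V)=N$, the second gives $m(Lz)\le w^2+sw+w(h-s)-wS=0$. So $(U/w,1)$ and $(V/N,1)$ are dissipative.

To make them strictly dissipative, define
\[
R(f\tilde g)=(f(-\rho)-f)\,\tilde g+f\,(g(-\rho)-\tilde g)
\]
for affine functions $f,g$ of $z$. The operator $L-\epsilon R$ satisfies \eqref{eq:Lz} with $w-\epsilon$ and $\Delta-\epsilon\rho$ in place of $w$ and $\Delta$. Build the frame for these parameters, keeping $h$ fixed and adjusting $s$. By the first paragraph, its pairs containing $1$ are dissipative for $L-\epsilon R$.

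Strict dissipativity of $(f,g)$ means that $\|(I+\eta L)f\tilde g\|<1$ for some $\eta>0$. This is an open condition on the operator and the frame. So for small $\epsilon>0$ the other three pairs are also dissipative for $L-\epsilon R$.

From $s(h+w)=\rho(\rho+w)$ we get $s<\rho<h$. The assumption $\rho<w+s$ gives $|U(-\rho)|<w$. Since $N=S-\Delta/(w+s)$, it also gives $0<V(-\rho)<N$. These inequalities persist for small $\epsilon$. If $(f,g)\ne(1,1)$ and $m(f\tilde g)=1$, they yield
\[
m(R(f\tilde g))\le|f(-\rho)|+|g(-\rho)|-2<0 .
\]
Lemma \ref{lem:frame} now applies to $L=(L-\epsilon R)+\epsilon R$. \eop

\subsection{Proof of Theorem \ref{thm:fast}}

Under \eqref{eq:hard} there are four cases.

\medskip
\noindent{\em Case 1: $\Delta\le0$.} Use the frame $\{1,z/r\}$. We have $\psi(0)\ge0$. By \eqref{eq:Q} and \eqref{eq:key}, $F_0(\pm r)<0$ for $r=w+\rho$, and hence for slightly smaller $r$. For such $r$, Lemma \ref{lem:square} handles the pair $(z/r,z/r)$. A test form with $m(z)=r$ has $m(Lz)\le r^2-wr+|\Delta|=\varphi(r)<0$. So Lemma \ref{lem:frame} applies.

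\medskip
\noindent{\em Case 2: $\Delta>0$, $\psi(-\rho)\ge0$ and $\lambda\ge1$.} Use the frame $\{1,U/r\}$ with $U=z+\rho$ and $r$ slightly smaller than $w$. Since $Lz=U\tU-(w+\rho)U-\rho\tU$, a test form with $m(U)=r$ has $m(Lz)\le r^2-wr<0$. By Lemma \ref{lem:square} and continuity, it remains to show that $F_\rho(-\rho\pm w)<0$.

We have $\varphi(-\rho+w)=-2w\rho$ and $\varphi(-\rho-w)=2w(w+\rho)$. So \eqref{eq:Q} and \eqref{eq:key} give
\begin{align*}
F_\rho(-\rho+w)&<-4wad+4(a+d)w\rho-4w\rho^2=-4w(a-\rho)(d-\rho),\\
F_\rho(-\rho-w)&\le-wad\,\frac{(1-\lambda)^2}{\lambda}-4wbc-\delta(w+\rho+z_0)^2 .
\end{align*}
The first inequality is strict because $\alpha>0$. Its right side is at most zero, because $\rho=a/\lambda-c\le a$ and $\rho<-z_1\le d$. The right side of the second is negative unless $\lambda=1$, $c=0$ and $d=1$. This exceptional family is treated in Appendix A.2.

\medskip
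\noindent{\em Case 3: $\Delta>0$, $\psi(-\rho)\ge0$ and $\lambda<1$.} Appendix A.1 verifies the hypotheses of Lemma \ref{lem:three}, with $s$ and $S$ the eigenvalues of $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$.

\medskip
\noindent{\em Case 4: $\Delta>0$ and $\psi(-\rho)<0$.} Appendix A.3 finds points $(v_0,v_1)$ at which Lemma \ref{lem:couple} applies.

\medskip
This proves \eqref{eq:main}. Averaging over $x'$ under a stationary law gives uniqueness and the bound on $T$. Applying \eqref{eq:main} to a nonconstant eigenfunction gives the bound on the eigenvalues. \eop

\noindent{\em Example 2.} Choose $\odot_2,\odot_6,\odot_A$ with probabilities $0.885$, $0.1$, $0.015$. Then $(a,b,c,d)=(0.015,0.1,0,1)$, which lies in Case 3. The parameters in Lemma \ref{lem:three} are $s=0.015$, $h=0.9$ and $N=20/23$.

\section{General Boolean Dynamics}\label{sec:general}

\subsection{Main Result}

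\begin{definition}
A rule is \emph{epidemic} if $a=0<d$ and $b_0>c_0$, or if $d=0<a$ and $c_0>b_0$.
\end{definition}

For an epidemic rule, exactly one consensus state is absorbing, and disagreeing neighbours move away from it on average. Note that $b_0-c_0=b-c$.

\begin{theorem}\label{thm:dich}
Fix a rule.
\begin{itemize}
\item[(i)] If it is not epidemic, there is a constant $K$ such that $T\le Kn^8/q_{\min}^2$ for every connected graph and all selection probabilities. In particular, $T$ is polynomially bounded in $n$ under uniform edge selection.
\item[(ii)] If it is epidemic, there is $\gamma>0$ such that $T\ge e^{\gamma n}$ on the complete graph with uniform edge selection, for all large $n$.
\end{itemize}
\end{theorem}

We have not optimized the exponents in (i). They come from rules with $w=0$.

\medskip
\noindent{\em Example 3.} Choose OR with probability $p$ and the constant $\odot_0$ otherwise. This rule is epidemic exactly when $1/2<p<1$. Giving the constant $\odot_F$ any small positive probability then brings the convergence time down to $O(n/q_*)$ on every graph.

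\subsection{Proof of Theorem \ref{thm:dich}}

\noindent(ii) By symmetry let $a=0<d$ and $b>c$. A lone $1$ can create a second one, and two ones can vanish together. So $P_\infty(x,\cdot)$ is the point mass at $[0\dots0]$ for every $x$.

Fix $\theta\in(c/b,1)$, and let $k$ be the number of ones. Then
\[
\binom n2\mathcal L\theta^k\le\theta^k\big[-k(n-k)(1-\theta)(b-c/\theta)+k^2\theta^{-2}\big].
\]
For a suitable $\eta>0$, this is at most zero whenever $k\le\eta n$. For larger $k$ we have $\mathcal L\theta^k\le\theta^{\eta n-2}$. Starting from $[1\dots1]$, the probability of absorption by time $t$ is therefore at most $\theta^n+t\theta^{\eta n-2}$. This proves (ii).

\medskip
\noindent(i) By Theorem \ref{thm:fast} we may assume $adw=0$. We may also assume $n\ge3$. We use three standard facts.
\begin{itemize}
\item[(F1)] Let $M$ be an integer-valued supermartingale in $[0,n]$. Suppose that, until a stopping time $\tau$, it changes within the next two steps with conditional probability at least $p$. Then $\mathbb E\tau=O(n^2/p)$. Indeed, $(n-M)^2$ gains at least $p$ in expectation over those two steps.
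\item[(F2)] An irreducible chain on $k$ states with symmetric rates, each zero or at least $r$, has expected hitting times at most $k^2/r$ and spectral gap at least $r/k^2$ \cite{LP}.
\item[(F3)] Let a finite group be generated by involutions, with diameter $D$. The random walk that applies each of them at rate at least $r$ has spectral gap at least $r/D^2$ \cite{DSC}.
\end{itemize}

First let $w>0$, so that $ad=0$. Since the rule is not epidemic, by symmetry we may assume $a=0$ and $b\le c$. Then $c>0$. The number of ones is a supermartingale, and in every non-absorbing state it changes with probability $\Omega(q_{\min})$. By (F1), the expected time to absorption is $O(n^2/q_{\min})$.

Now let $w=0$, that is, $b_0=c_0\in\{0,1\}$. Then $L$ changes only pairs of equal values. If $b_0=1$, we may run the exchanges $\Pi$ on separate clocks. There are three subcases.

\medskip
\noindent 1) {\em Exactly one of $a,d$ is zero}, say $a=0$. The number of ones never increases. If $b_0=0$, (F1) applies as above.

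If $b_0=1$, follow two ones under the exchanges. Their positions form a symmetric irreducible chain on fewer than $n^2$ states. When they are adjacent, they react at rate at least $dq_{\min}$. Apply (F2) with one extra state representing the reaction. It shows that the number of ones drops within expected time $O(n^4/q_{\min})$. After expected time $O(n^5/q_{\min})$ at most one $1$ remains. It performs a symmetric random walk, which mixes in time $O(n^3/q_{\min})$ by (F2).

\medskip
\noindent 2) {\em $a,d>0$ and they are not both $1$}, say $d<1$. Run two copies with the same clocks. In each step of the kernel $I+L$, couple the new values of each endpoint maximally, independently for the two endpoints. An edge with one disagreement has on average $(1-a)+a=1$ or $(1-d)+d=1$ disagreements afterwards. So the Hamming distance is a supermartingale.

Suppose the copies are neither equal nor complementary. Then some edge has exactly one disagreement. If its states are $11$ and $01$, up to order, the disagreement disappears with probability $\delta>0$. If they are $00$ and $10$, then with probability $a^2$ they become $11$ and $10$, which is the previous situation.

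Suppose the copies are complementary. On an edge with states $00$ and $11$, the distance drops with probability at least $1-|a+d-1|>0$. If there is no such edge, both copies are proper $2$-colourings. When $b_0=1$, a single exchange then creates such an edge. When $b_0=0$, both colourings are absorbing.

So (F1) applies with $p=\Omega(q_{\min}^2)$. If $b_0=0$ and $\mathrm G$ is bipartite, take the second copy to be a proper colouring. The first copy is then absorbed in expected time $O(n^2/q_{\min}^2)$. In all other cases, any two copies meet within that expected time.

\medskip
\noindent 3) {\em $a=d\in\{0,1\}$.} Each interaction applies one fixed involution to $(x_i,x_j)$. It is the identity, the flip of both values, the exchange, or the exchange followed by the flip of both values. These involutions generate a group of order at most $2^nn!$. We claim that its diameter is $O(n^3)$.

For the flip, the edges of a spanning tree give diameter at most $n$. In the last two cases, the involutions of a spanning tree generate a copy of the symmetric group, of diameter at most $n^2$. To see this in the last case, complement one colour class of the tree, which turns them into exchanges. Any other generator is an element of this copy, possibly composed with the flip of two nodes. If such a flip occurs, its conjugates give all flips of two nodes, each with length $O(n^2)$. The claim follows.

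By (F3), the walk on the group mixes in time $O(n^8/q_{\min})$. The same bound holds for $X_t$, which is the image of the initial state under this walk. \eop

\section{Conclusions}\label{sec:concl}

Under uniform edge selection, the rule alone decides whether Boolean gossip can be slow. If it converges in polynomial time on complete graphs, it does so on all connected graphs. In particular, no choice of topology lets a fixed noisy rule retain a bit for superpolynomial time.

Two questions remain open here. We do not know whether the factor $K^n$ in \eqref{eq:main} can be replaced by a polynomial in $n$, which would give $T=O(\log n/q_*)$. We also do not know whether the rules of Theorem \ref{thm:fast} are ergodic on all infinite graphs of bounded degree. Our proof uses the independence of the two endpoint updates, and we make no claim about correlated updates.

\section*{Appendix. Remaining Cases of Theorem \ref{thm:fast}}

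Throughout, \eqref{eq:hard} holds and $\Delta>0$. Hence $z_1<-\rho<0<z_0$.

\subsection*{A.1 Case 3}

Assume $\psi(-\rho)\ge0$ and $\lambda<1$. Since $d\lambda^2=a+(b-c)\lambda$, we have $d>a+b-c$.

Let $s<S$ be the roots of $(X-a)(X-d)=bc$, and put $h=S-w$ and $D=d-s$. Then
\[
sS=\Delta,\qquad 0<s\le a,\qquad (a-s)D=bc,\qquad S=D+a .
\]
From $D=d-a+bc/D>b-c+bc/D$ we get $(D-b)(D+c)>0$, so $D>b$. Define
\[
u_0=\frac{b(D-c)}{D},\qquad u_1=D-c,\qquad j=w-u_0=\frac{c(D+b)}{D},\qquad k=a+c .
\]
We shall use the following relations freely:
\begin{gather*}
h-s=u_1-u_0>0,\qquad k=s+j,\qquad S=u_1+k,\qquad S+u_0=d+b,\\
u_1+w=D+b,\qquad c\le j\le2c\le w,\qquad u_0\ge b-c\ge2a .
\end{gather*}

Let $U,V,N$ be as in Lemma \ref{lem:three}. At the states $0$ and $1$, the function $U$ takes the values $u_0$ and $-u_1$, and $V$ takes the values $u_1$ and $-u_0$. Thus $UV=u_0u_1$ at both states, which is the reason for this choice of $s$.

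If $f$ and $g$ are $z$ plus constants, then on $\{0,1\}^2$
\[
L(f\tilde g)=\tilde g\,Lz+f\,L\tz+\Gamma,\qquad \Gamma=d^2(z-z_0)(\tz-z_0)+a^2(z-z_1)(\tz-z_1).
\]
Here $\Gamma$ accounts for the double flips. Put $W=u_0u_1(z+\tz)+\Gamma$. Then \eqref{eq:two} gives
\begin{align}
L(U\tU)&=W-2S\,U\tU,\label{eq:UU}\\
L(V\tV)&=W+w(h-s)(V+\tV)-2(w+s)V\tV.\label{eq:VV}
\end{align}
Checking the four states gives
\begin{equation}\label{eq:UV}
L(U\tV)=w(u_0u_1-U\tV)-\alpha(U+u_1)(\tV+u_0)-\delta(u_0-U)(u_1-\tV).
\end{equation}

\noindent{\em Step 1. The pairs $(U/w,U/w)$ and $(V/N,V/N)$.}
We have $w(h-s)N-(w+s)N^2=-Sw^2$. By \eqref{eq:UU} and \eqref{eq:VV}, it therefore suffices to show that $m(W)<2Sw^2$ for every test form $m$.

As a polynomial in $U$ and $\tU$, the function $W$ has constant term $\psi(-s)$ and leading coefficient $a^2+d^2$. So it suffices to show that $\psi(-s)\ge0$ and that $W<2Sw^2$ at $U=\tU=\pm w$.

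For $0\le t\le\rho$, let $\ell(t)=(|z_1|-t)/(z_0+t)$, which is positive and decreasing. By \eqref{eq:psi},
\[
\frac{\psi(-t)}{(z_0+t)^2}=d^2+a^2\ell(t)^2-2t\ell(t).
\]
We have $z_0\ge a$, $w\ge2a$ and $\Delta=a|z_1|-cz_0$. Hence $t^2+2z_0t\le(z_0/a)\Delta\le z_0|z_1|$, which says that $t\ell(t)$ is nondecreasing. So the displayed ratio decreases in $t$. Since $s<\rho$ and $\psi(-\rho)\ge0$, we get $\psi(-s)\ge0$.

At $U=\tU=w$,
\[
2Sw^2-W=2kw(D+b)-d^2j^2-a^2(D+b)^2-2sju_1 .
\]
Since $d\le D+b\le2$, the three subtracted terms are at most $D+b$ times $2cw$, $a(b-c)$ and $4ac$, respectively. These three numbers sum to $2cw+a(b+3c)<2kw$, as required.

At $U=\tU=-w$, use $d^2\le d=u_1+c+s$ and $(w+u_0)^2=4wu_0+j^2$. This gives
\[
2Sw^2-W\ge2wj(D+b)-4cwu_0-dj^2+2su_0(u_1-u_0)-a^2(u_1-w)^2 .
\]
Now $j(D+b)=c(D+b)^2/D\ge4cu_0$ and $dj^2\le(D+s)wj$. Also $b-s\ge a$. Therefore
\[
2Sw^2-W\ge awj+2su_0(u_1-u_0)-a^2(u_1-w)^2 .
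\]
Recall that $u_1-w=(u_1-u_0)-j$. If $u_1<w$, then $a^2(u_1-w)^2\le a^2j^2\le awj$. If $u_1\ge w$, then
\[
a^2(u_1-w)^2\le a^2(u_1-u_0)\le as(u_1-u_0)+abc<2su_0(u_1-u_0)+awj .
\]
In both cases $W<2Sw^2$.

\medskip
\noindent{\em Step 2. Consequences of $\psi(-\rho)\ge0$.}
Since $\varphi(-\rho)=0$, the polynomial \eqref{eq:UV} equals $\psi(-\rho)$ at $z=\tz=-\rho$. Its value there is also $\kappa^2(w\lambda-\alpha-\delta\lambda^2)/(1+\lambda)^2$. Hence
\begin{equation}\label{eq:cov}
\alpha/\lambda+\delta\lambda\le w,\qquad\text{and in particular}\qquad4\alpha\delta\le w^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:A}
\lambda(u_1-w)(d+b)<u_0u_1+wS .
\end{equation}
We may assume $u_1>w$. Let $D'=D-2c=u_1-w+b$. Then $(u_1-w)(d+b)<dD'$. Also $D'+a=d+(a-s)-2c\le1$, because $a-s\le c$. Substituting $a/\lambda=d\lambda-b+c$ in \eqref{eq:cov} gives $(1-a)d\lambda\le2(1-a)b+aw$. So the left side of \eqref{eq:A} is less than $2bD'+aw$. On the other hand, $u_0u_1\ge bD'$ and $wS\ge bD'+aw$. This proves \eqref{eq:A}.

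Let $\omega=\rho-s>0$, so that $\lambda(u_1-\omega)=u_0+\omega$. Since $u_1<S<d+b$, inequality \eqref{eq:A} gives $\lambda(u_1-w)<u_0+w$. Hence $\omega<w$. This is the hypothesis $\rho<w+s$ of Lemma \ref{lem:three}.

Put $\mu=w/(w+s)$ and $Y=u_1-N$. Then
\begin{equation}\label{eq:Y}
N=\mu S=w+\mu(h-s),\qquad wY=\mu(su_1-wk)\le2\alpha\max\{u_1-w,0\},
\end{equation}
where we used $s\le k$ and $s\le a\le2\alpha$. Moreover,
\[
(w+s)(Y+j)=s(h-s)=\omega(\rho+s+w)<2\omega(w+s).
\]
So $Y<2\omega-j$. As $\omega<w$, it follows that $Y<w+u_0$ and $wY<(w+u_0)\omega$. Since $(1+\lambda)\omega=\lambda u_1-u_0$, the last inequality is equivalent to
\begin{equation}\label{eq:B}
wY+u_0(w+u_0)<\lambda(wN+u_0u_1).
\end{equation}

\noindent{\em Step 3. The pair $(U/w,V/N)$.}
Let $m$ be a test form with $m(U\tV)=wN$. Since $\tV=\tU+h-s$ and $m(U\tU)\le w^2$, equation \eqref{eq:Y} gives $\mu w\le m(U)\le w$. Hence
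\[
m\big(U(\tV+u_0)\big)\ge w\mu(d+b),\qquad m\big(U(u_1-\tV)\big)\le wY .
\]
Write $p=m(1)$ and $v=m(\tV)$. By \eqref{eq:UV}, $m(L(U\tV))$ is at most
\[
\Phi(p,v)=w(u_0u_1p-wN)-\alpha\big[w\mu(d+b)+u_1(v+u_0p)\big]+\delta\big[wY-u_0(u_1p-v)\big].
\]
The constraints $|p|\le1$, $|v|\le N$ and $|v-(h-s)p|\le w$ confine $(p,v)$ to a hexagon. Because $Y<w+u_0$, its vertices are
\[
\pm(\mu,N),\qquad\pm(1,N),\qquad\pm(1,\,u_1-u_0-w),
\]
and $u_1-u_0-w<N$. The function $\Phi$ is affine, so it suffices to show that it is negative at these six points.

At $(\mu,N)$,
\[
\Phi/\mu=w(u_0u_1-wS)-\alpha(w+u_1)(d+b)+\delta(su_1-jk).
\]
This is negative, because $u_0u_1<wS$ and $\delta s\le d(1-d)a\le d\alpha$.

At the two vertices with $p=1$ we have $u_1-v\ge Y$ and $v+u_0\ge u_1-w$. Also $\mu(d+b)>N>w$ and $u_0u_1-wN=wY-ju_1$. Thus
\[
\Phi<j(\delta Y-wu_1)+\Big(w^2Y-\alpha\big[w^2+u_1(u_1-w)\big]\Big).
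\]
By \eqref{eq:Y} and \eqref{eq:cov}, $\delta Y\le2\alpha\delta u_1/w\le wu_1$, so the first term is at most zero. The second is negative by \eqref{eq:Y}, since $w^2+u_1(u_1-w)>2w\max\{u_1-w,0\}$.

The other three vertices are $-(\theta,v')$ with $\theta\in\{\mu,1\}$ and $u_1-u_0-w\le v'\le N$. Put $B=wN+\theta u_0u_1$. Then
\[
\Phi\le-wB+\alpha\big[\mu(u_1-w)(d+b)+(\theta-\mu)u_0u_1\big]+\delta\big[wY+u_0(w+u_0)-(1-\theta)u_0u_1\big].
\]
Since $\lambda<1$, the first bracket is less than $B/\lambda$ by \eqref{eq:A}, and the second is less than $\lambda B$ by \eqref{eq:B}. So \eqref{eq:cov} gives
\[
\Phi<B(-w+\alpha/\lambda+\delta\lambda)\le0 .
\]
All hypotheses of Lemma \ref{lem:three} hold. \eop

\subsection*{A.2 The Exceptional Family of Case 2}

Let $\lambda=1$, $c=0$ and $d=1$. Then $\rho=\Delta=a$, $w=b=1-a$ and $\alpha=ab$. Also $z+a=b\chi$, where $\chi(x)=(-1)^x$, and
\begin{equation}\label{eq:chi}
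L(\chi\tilde\chi)=(b-\alpha)-\alpha(\chi+\tilde\chi)-(b+\alpha)\chi\tilde\chi .
\end{equation}
We apply Lemma \ref{lem:three} with $s$ slightly smaller than $a$ and $h=a/s-w$. Then $s<h$ and $\rho<w+s$. As $s\uparrow a$, both $U/w$ and $V/N$ tend to $\chi$.

At $s=a$, equation \eqref{eq:chi} gives $\psi(-s)>0$, $F_s(-s+w)<0$ and $F_s(-s-w)=0$. By \eqref{eq:Q}, the derivative of $s\mapsto F_s(-s-w)$ at $s=a$ is
\[
-2(1+a)+4b+2a(2+b)=2b(1+a)>0 .
\]
So for $s$ slightly smaller than $a$, Lemma \ref{lem:square} shows that $(U/w,U/w)$ is strictly dissipative.

If $m(U\tV)=wN$, then $(h-s)m(U)\ge w(N-w)>0$. Likewise, $m(V\tV)=N^2$ forces $m(V)>0$. Suppose that one of these two pairs failed to be strictly dissipative along a sequence $s\uparrow a$. By compactness there would be a test form for $\{1,\chi\}$ with $m(\chi\tilde\chi)=1$, $m(\chi)\ge0$ and $m(L(\chi\tilde\chi))\ge0$. But \eqref{eq:chi} then gives $m(L(\chi\tilde\chi))\le-\alpha<0$. So Lemma \ref{lem:three} applies. \eop

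\subsection*{A.3 Case 4}

Assume $\psi(-\rho)<0$. By \eqref{eq:psi}, $\psi$ is positive at $z_1$, $0$ and $z_0$, and its leading coefficient is $-2$. So it has one root in each of $(z_1,-\rho)$, $(-\rho,0)$ and $(z_0,\infty)$. Call the middle root $-\sigma$, and put $y=z+\sigma$. Then
\[
\psi=2y(\beta-y)(y+\nu)\qquad\text{with }\beta,\nu>0 .
\]
Set $\varepsilon=w+2\sigma-\beta$ and $g=-\varphi(-\sigma)>0$. We have
\begin{align*}
Ly&=y(\ty-\beta)-\sigma(\ty-y)-(\varepsilon y+g),\\
L(y\ty)&=\beta\nu(y+\ty)-2\nu y\ty-(\varepsilon y+g)\ty-y(\varepsilon\ty+g).
\end{align*}
The first line is \eqref{eq:Lz}. In the second, both sides are symmetric and affine in each variable, and both equal $\psi+2y\varphi$ on the diagonal.

Let the states $0$ and $1$ correspond to $y=A$ and $y=-H$, where $A,H>0$. Put
\[
J=A+H,\qquad\xi=\beta(H-A)-2AH,\qquad\zeta=2\nu-H+A .
\]
The indicators of the two states are $(y+H)/J$ and $(A-y)/J$. Applying $L$ to their products gives the rates:
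\begin{align*}
J^2r_{00,01}&=-\zeta A(\beta-A)+J(\varepsilon A+g),& J^2r_{11,01}&=\zeta H(H+\beta)+J(\varepsilon H-g),\\
J^2r_{01,11}&=-\xi(A+\nu)+J(\varepsilon A+g),& J^2r_{01,00}&=\xi(H-\nu)+J(\varepsilon H-g),\\
J^2r_{00,11}&=2A(\beta-A)(A+\nu),& J^2r_{11,00}&=2H(H+\beta)(H-\nu),\\
J^2r_{01,10}&=J^2(\beta/2-\sigma)+\xi\zeta/2 .
\end{align*}

The original states correspond to $A_0=z_0+\sigma\in(0,\beta)$ and $H_0=-z_1-\sigma>\nu$. Write $J_0,\xi_0,\zeta_0$ for the associated quantities. There all rates are nonnegative and $r_{01,10}=0$.

Assumption \eqref{eq:hard} says that $2A_0-\beta\ge\varepsilon$, which also gives $\beta>\varepsilon$. Hence
\[
-\xi_0=(2A_0-\beta)H_0+\beta A_0\ge\varepsilon J_0 .
\]
The original inequality $r_{01,00}\ge0$ now gives $\varepsilon H_0-g\ge\varepsilon(H_0-\nu)$, that is,
\begin{equation}\label{eq:noise}
\varepsilon\nu\ge g>0 .
\end{equation}
In particular $\varepsilon>0$ and $\xi_0<0$.

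We shall find $A>0$ and $H\ge\nu$ such that
\begin{equation}\label{eq:want}
\xi\ge0,\qquad\zeta\ge0,\qquad r_{01,10}\ge0,\qquad r_{00,01}>0,\qquad r_{01,11}>0 .
\end{equation}
This is enough. Indeed, $\xi\ge0$ implies $A<\beta/2$, and the other four rates are then nonnegative by \eqref{eq:noise}. To check \eqref{eq:curv}, note that the mean-field drift of the density $p$ of state $1$ is
\[
(r_{00,01}+r_{00,11})(1-p)^2+(r_{01,11}-r_{01,00})\,p(1-p)-(r_{11,01}+r_{11,00})\,p^2 .
\]
Condition \eqref{eq:curv} says that its derivative is negative at $p=0$ and at $p=1$. This derivative is unchanged by an affine change of variable. So it equals $\varphi'(z)=2y-\beta-\varepsilon$, which is negative at $y=A$ and at $y=-H$. Lemma \ref{lem:couple} then applies.

If $\sigma\le\beta/2$, let $A>0$ solve $A^2+2\nu A=\beta\nu$, and let $H=A+2\nu$. Then $\xi=\zeta=0$, and \eqref{eq:want} holds.

If $\sigma>\beta/2$, then $\xi_0\zeta_0=J_0^2(2\sigma-\beta)>0$, so $\zeta_0<0$. Let $\theta=\beta\nu/(A_0H_0)$, and take
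\[
A=\theta A_0=\beta\nu/H_0,\qquad H=\theta H_0=\beta\nu/A_0>\nu .
\]
Then $J=\theta J_0$, $\xi=-\theta\beta\zeta_0>0$ and $\zeta=-\theta\xi_0/\beta>0$. So $\xi\zeta/J^2$ is unchanged, and $r_{01,10}=0$. Substitution also gives
\begin{align*}
J^2r_{00,01}&=Jg+\frac{\theta A}{H_0}\big[\xi_0(H_0-\nu)+\varepsilon J_0H_0\big],\\
J^2r_{01,11}&=Jg+\frac{\theta A}{H_0}\big[\zeta_0H_0(H_0+\beta)+\varepsilon J_0H_0\big].
\end{align*}
The two brackets equal $J_0^2c+J_0g$ and $J_0^2\delta+J_0g$, by the formulas for the original rates $r_{01,00}=c$ and $r_{11,01}=\delta$. Both are positive, so \eqref{eq:want} holds. \eop

\end{document}
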